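# CONTRAST FUNCTIONS FOR CONVOLUTIVE MIXTURES OF STATIONARY SOURCES WHICH NEED NOT BE LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pham showed that a superadditive functional of class II yields a contrast for convolutive mixtures of linear processes. We remove the linearity assumption. His criterion can then fail, but if each output is passed through an optimized filter bank, every such functional yields a contrast for independent stationary sources, subject to a non-degeneracy condition. With the range as functional, this contrast is discriminating for all bounded sources which are not perfectly linearly predictable. With a continuous, positive, strictly superadditive functional, and under a spectral and a uniform integrability condition, it is discriminating provided no two sources are Gaussian on a common frequency band. For sources of finite variance and finite entropy rate, we also answer Pham's question on the mutual information rate by determining exactly when it is discriminating. When these last two results both apply, the sum of the two contrasts is discriminating whenever the mixture is identifiable.

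## 1. INTRODUCTION

Suppose that we observe $\mathbf X=\mathbf A\star\mathbf S$, where $\mathbf S$ consists of $K\ge2$ independent stationary sources and $\mathbf A$ is an unknown invertible matrix filter. We look for an invertible filter $\mathbf B$ such that $\mathbf Y=\mathbf B\star\mathbf X$ returns the sources, up to their order and a filtering of each. Such a filter is called *separating*. A criterion is a *contrast* if every separating filter minimizes it, and it is *discriminating* if it has no other minimizer [1, 2].

Pham [1] builds contrasts from the functionals of Huber [3]. A functional $Q\ge0$ of the distribution of a random variable is of *class II* if $Q(aU+b)=|a|Q(U)$. It is *superadditive* if

$$Q^2(U+V)\ge Q^2(U)+Q^2(V)\tag{1}$$

for independent $U,V$. Proposition 3.1 of [1] states that, for such a functional,

$$\sum_{k=1}^K\log Q[Y_k(0)]-\int_{-\pi}^{\pi}\log|\det\mathbf B(\lambda)|\,\frac{d\lambda}{2\pi}\tag{2}$$

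is a contrast *if each source is a linear process*, that is, a filtered i.i.d. sequence. For other sources [1] offers the mutual information rate, studied further in [4], and leaves open whether it is discriminating in general.

Nonlinear sources have been treated through cumulants and polyspectra [5, 6, 7, 8]. These methods need certain statistics of a chosen order to exist and be non-zero. Bounded component analysis [9] allows even mutually dependent sources, but imposes a geometric condition on their joint support. The equality case of the matrix entropy power inequality [10] settles the instantaneous problem for marginal entropies.

Section 2 extends Pham's method to general stationary sources. It uses only one-dimensional distributions, and needs neither prewhitening nor a non-zero higher order cumulant. Section 3 solves the question on the mutual information rate. This rate can vanish at a non-separating filter for sources which the contrast of Section 2 does separate.

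As in [1], all contrasts are functionals of the true distributions, and their estimation is not considered.

## 2. CONTRASTS BASED ON FILTER BANKS

The sources are real, strictly stationary, integrable and of mean zero. They need not be ergodic. A *filter* is a real summable sequence $a$, identified with $a(\lambda)=\sum_la(l)e^{\mathrm il\lambda}$. A scalar or matrix filter is *invertible* if its determinant has no zero. Its inverse is then a filter, by Wiener's lemma. An integral with no measure shown is taken against $d\lambda/2\pi$, and

$$M(p)=\exp\int\log p .$$

A *band* is a set $\Lambda=\{\lambda_1<|\lambda|<\lambda_2\}$ with $0<\lambda_1<\lambda_2<\pi$. For a process $X$ of finite variance, the spectral representation defines $a\star X$ for every bounded Borel function with $a(-\lambda)=\overline{a(\lambda)}$, and in particular defines $1_\Lambda\star X$.

Put $\mathbf G=\mathbf{BA}$, so that $\mathbf Y=\mathbf G\star\mathbf S$. The filter $\mathbf B$ is separating when $\mathbf G$ is a permutation matrix times a diagonal filter. We say that row $k$ *mixes $S_i$ and $S_j$ on $\Lambda$* if $i\ne j$ and $G_{ki}G_{kj}$ has no zero in $\Lambda$. If $\mathbf B$ is not separating, this happens for some $k,i,j,\Lambda$. Otherwise each row of $\mathbf G(\lambda)$ would have exactly one non-zero entry, whose position would be constant by continuity.

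We assume that $Q$ is defined and finite on all filtered mixtures of the sources. For a process we write $Q(X)$ for $Q[X(0)]$, and likewise for the standard deviation $\sigma$.

### 2.1. The general construction

A *bank* is a finite family of filters $c=(c_n)$ whose power $p_c=\sum_n|c_n|^2$ has no zero. Define

$$\bar Q^2(X)=\inf_c\frac{\sum_nQ^2(c_n\star X)}{M(p_c)},\qquad C_Q(\mathbf B)=\sum_{k=1}^K\log\bar Q(Y_k)-\int\log|\det\mathbf B| .\tag{3}$$

Clearly $\bar Q\le Q$, and $\bar Q(a\star X)=M(|a|)\bar Q(X)$ for invertible $a$. Hence $C_Q$ takes the same value at all separating filters.

The infimum has a dual description. Call an even measurable function $w\ge0$ a *minorant* for $X$ if

$$Q^2(a\star X)\ge\int|a|^2w\quad\text{for every filter }a .$$

Call a bank *normalized* if $\sum_nQ^2(c_n\star X)=1$.

**Lemma 2.1** *Let $Q$ be of class II. Every minorant satisfies $M(w)\le\bar Q^2(X)$. If $\bar Q(X)>0$, equality holds for exactly one minorant $w_X$, up to null sets. In that case the powers $p_r$ of any minimizing sequence of normalized banks satisfy $\log p_r\to-\log w_X$ in $L^1$.*

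*Proof.* By Jensen's inequality, $\sum_nQ^2(c_n\star X)\ge\int p_cw\ge M(p_c)M(w)$. This is the first claim.

Let $\bar Q(X)>0$, so that every bank can be normalized. The supremum of $\int\log p_c$ over normalized banks is $-\log\bar Q^2(X)$. Joining two normalized banks and dividing all filters by $\sqrt2$ gives a normalized bank with the average power. Therefore, as $r,s\to\infty$,

$$\int\log\cosh\Big(\frac12\log\frac{p_r}{p_s}\Big)=\int\log\frac{p_r+p_s}2-\frac12\int\log p_r-\frac12\int\log p_s\to0 .$$

For each $\epsilon>0$ there is $L$ with $|x|\le\epsilon+L\log\cosh x$ for all $x$. So $\log p_r$ is a Cauchy sequence in $L^1$. Write its limit as $-\log w$. Then $M(w)=\bar Q^2(X)$.

Appending the filter $\sqrt t\,a$ to the $r$-th bank gives

$$1+tQ^2(a\star X)\ge\bar Q^2(X)\,M(p_r)\,M(1+t|a|^2/p_r).$$

Fatou's lemma along an almost everywhere convergent subsequence yields

$$\log[1+tQ^2(a\star X)]\ge\int\log(1+t|a|^2w).$$

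Divide by $t$, let $t\downarrow0$ and use Fatou's lemma again. This shows that $w$ is a minorant. Uniqueness holds because the minorants form a convex set and the logarithm is strictly concave. ∎

For $0<\alpha\le2$, call $Q$ *$\alpha$-superadditive* if (1) holds with the exponent $\alpha$ in place of 2.

**Proposition 2.1** *Let $Q$ be an $\alpha$-superadditive functional of class II, with $0<\alpha\le2$. Assume that $\bar Q(S_j)>0$ for all $j$, and put $w_j=w_{S_j}$. Then for every invertible $\mathbf B$,*

$$C_Q(\mathbf B)-C_Q(\mathbf A^{-1})\ \ge\ \int\log\frac{\prod_k\big(\sum_j|G_{kj}|^\alpha w_j^{\alpha/2}\big)^{1/\alpha}}{|\det\mathbf G|\,\prod_jw_j^{1/2}}\ \ge\ 0 .\tag{4}$$

*Thus $C_Q$ is a contrast. If $\alpha<2$, it is discriminating.*

*Proof.* Put $v_k=(\sum_j|G_{kj}|^\alpha w_j^{\alpha/2})^{2/\alpha}$. By the independence of the sources and Minkowski's inequality in $L^{2/\alpha}$,

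$$Q^\alpha(a\star Y_k)\ge\sum_jQ^\alpha\big((aG_{kj})\star S_j\big)\ge\sum_j\Big(\int|aG_{kj}|^2w_j\Big)^{\alpha/2}\ge\Big(\int|a|^2v_k\Big)^{\alpha/2}.$$

So $v_k$ is a minorant for $Y_k$, and $\bar Q^2(Y_k)\ge M(v_k)$. Since $\bar Q^2(S_j)=M(w_j)$, the first inequality in (4) follows.

The numerator in (4) is the product of the $\ell^\alpha$ norms of the rows of $\mathbf G\,\mathrm{diag}(w_j^{1/2})$. The denominator is the modulus of the determinant of this matrix. As $\|x\|_\alpha\ge\|x\|_2$, Hadamard's inequality shows that the integrand is non-negative.

If $\alpha<2$, then $\|x\|_\alpha>\|x\|_2$ whenever $x$ has two non-zero entries. Since the $w_j$ are positive almost everywhere, so is the integrand on any band where a row mixes two sources. ∎

**Examples**

- 1: Let $S_j=b_j\star e_j$, with $b_j$ invertible, $e_j$ i.i.d. and $Q(e_j)>0$. Repeated use of (1) gives $Q^2(a\star e_j)\ge Q^2(e_j)\int|a|^2$, so $\bar Q(e_j)=Q(e_j)$. The criterion (2) is at least $C_Q$, and the two agree when the outputs are the $e_j$. The contrast property in Proposition 3.1 of [1] is therefore a consequence of (4).

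- 2: The range of a bounded variable is 1-superadditive and is at least $2\sigma$. Hence $4f_j$ is a minorant for $S_j$, where $f_j$ is the density of the absolutely continuous part of its spectrum. So *the range yields a discriminating contrast for all bounded sources with $M(f_j)>0$*. This condition only says that the linear prediction error is not zero. The range was used for instantaneous mixtures in [11].

- 3: Without linearity, (2) need not be a contrast. Take $Q^2=N=e^{2h}/(2\pi e)$, where $h$ is the differential entropy. Let $K=2$, let $\mathbf A$ be the identity, and put $L=\{|\lambda|<\pi/2\}$. According to its own fair coin, tossed once, let each source be Gaussian with spectral density $1_L+\epsilon1_{L^c}$ or $\epsilon1_L+1_{L^c}$, where $0<\epsilon<1$.

  A mixture of $n$ centered Gaussian laws with random standard deviation $s$ satisfies $\mathrm E\log s\le\log Q\le\mathrm E\log s+\log n$. With Jensen's inequality on $L$ and on $L^c$, this gives
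  $$\log Q(a\star S_j)\ge\frac14\log\Big(\int_L|a|^2\int_{L^c}|a|^2\Big)\ge\int\log|a|-\frac12\log2 .$$
  So (2) is at least $-\log2$ at every separating filter.

  Now let $\mathbf B(\lambda)$ be the rotation through a smooth even angle which, outside a set of measure $\epsilon$, equals $0$ on $L$ and $\pi/2$ on $L^c$. Given the coins, each output has variance at most 1, and with probability $1/4$ at most $2\epsilon$. Then (2) is at most $2\log4+\frac14\log(2\epsilon)$, which is below $-\log2$ for small $\epsilon$. Proposition 2.1 still applies, since the constant $\epsilon$ is a minorant.

Lemma 2.1 is an analogue for filters of the Kiefer–Wolfowitz equivalence theorem [12]. For $Q=\sigma$ it is a form of Szegő's theorem. Fixed filter banks were used in [1] for instantaneous mixtures, with their outputs combined by a geometric mean.

### 2.2. Discriminating contrasts from strictly superadditive functionals

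The case $\alpha=2$ needs a finer argument, since the infimum in (3) may not be attained. We call a superadditive functional of class II, defined on all laws of finite variance, *regular* if:

- it is continuous under convergence in distribution together with convergence of second moments;
- it is positive on non-constant variables, and scaled to equal 1 at the standard Gaussian law;
- inequality (1) is strict for non-constant $U,V$, unless both are Gaussian.

We impose the following condition on each source.

**(U)** $S_j$ has a spectral density $f_j$ with $M(f_j)>0$, so that $\sigma^2(a\star S_j)=\int|a|^2f_j$. The variables $(a\star S_j)(0)^2$, for all filters $a$ with $\sigma(a\star S_j)=1$, are uniformly integrable.

**Proposition 2.2** *Let $Q$ be regular and let the sources satisfy (U). Then $C_Q$ is a contrast. If $\mathbf B$ minimizes it and some row of $\mathbf G$ mixes $S_i$ and $S_j$ on $\Lambda$, then $1_\Lambda\star S_i$ and $1_\Lambda\star S_j$ are Gaussian processes. Thus $C_Q$ is discriminating if no two sources are Gaussian on a common band.*

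*Proof. Step 1: comparison with the variance.* Let $U_1,U_2,\dots$ be independent copies of a centered variable $U$. By (1), continuity and the central limit theorem,

$$Q(U)\le Q\big((U_1+\dots+U_n)/\sqrt n\big)\to\sigma(U).$$

If $Q(U)=\sigma(U)$, then (1) is an equality for $U_1,U_2$, so $U$ is Gaussian, possibly constant.

By (U), the laws of the variables $(a\star S_l)(0)$ of variance at most 1 have a compact closure $\mathcal K$ for the above mode of convergence. On its elements of variance 1, $Q$ has a minimum $\kappa>0$. Hence

$$\kappa\,\sigma(a\star S_l)\le Q(a\star S_l)\le\sigma(a\star S_l).\tag{5}$$

So $\kappa^2f_l$ is a minorant, $\bar Q(S_l)>0$, and Proposition 2.1 applies. Also $\int|a|^2(f_l-w_l)\ge0$ for all filters $a$. The functions $|a|^2$ approximate uniformly every continuous even non-negative function, so $w_l\le f_l$ almost everywhere.

*Step 2: a uniform form of strictness.* For independent $U,V$ put

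$$\Delta(U,V)=Q^2(U+V)-Q^2(U)-Q^2(V),\qquad\rho(U,V)=\min\{\sigma^2(V),\ \sigma^2(U)-Q^2(U)\}.$$

Both functions are continuous on the compact set of pairs of laws in $\mathcal K$ with $\sigma^2(U)+\sigma^2(V)=1$. There $\rho\le1$, and $\Delta=0$ implies $\rho=0$. So $\Delta$ is bounded away from zero where $\rho\ge\epsilon$. By homogeneity, for each $\epsilon>0$ there is $L_\epsilon$ such that

$$\rho(U,V)\le\epsilon[\sigma^2(U)+\sigma^2(V)]+L_\epsilon\Delta(U,V)\tag{6}$$

whenever $U,V$ are values of filtered versions of two distinct sources.

*Step 3: the equality case.* Let $\mathbf B$ be a minimizer and let row $k$ mix $S_i$ and $S_j$ on $\Lambda$. Equality in (4), with $\alpha=2$, forces $M(v_k)=\bar Q^2(Y_k)$, so $v_k=w_{Y_k}$. By Lemma 2.1 there are normalized banks for $Y_k$ whose powers satisfy $p_r\to1/v_k$ almost everywhere.

For the $r$-th bank $(c_n)$, put $U_{nl}=((c_nG_{kl})\star S_l)(0)$ and $\eta_r=1-\int p_rv_k$. Then

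$$\eta_r=\sum_n\Big[Q^2\Big(\sum_lU_{nl}\Big)-\sum_lQ^2(U_{nl})\Big]+\sum_{n,l}\Big[Q^2(U_{nl})-\int|c_nG_{kl}|^2w_l\Big].$$

All brackets are non-negative, and the $n$-th bracket of the first sum is at least $\Delta(U_{ni},U_{nj})$. Fatou's lemma gives $\liminf\int p_rv_k\ge1$, so $\eta_r\to0$.

Let $g=\min\{|G_{kj}|^2f_j,\ |G_{ki}|^2(f_i-w_i)\}\ge0$. For each $n$,

$$\int|c_n|^2g\le\rho(U_{ni},U_{nj})+\Big[Q^2(U_{ni})-\int|c_nG_{ki}|^2w_i\Big].$$

By (5) and the normalization, $\sum_{n,l}\sigma^2(U_{nl})\le\kappa^{-2}$. Summing over $n$ and using (6), we obtain

$$\int p_rg\le\epsilon\kappa^{-2}+(L_\epsilon+1)\eta_r .$$

Let $r\to\infty$, using Fatou's lemma, and then $\epsilon\to0$. We find $\int g/v_k=0$. Since $f_j>0$ almost everywhere, $w_i=f_i$ almost everywhere on $\Lambda$.

Thus $Q(a\star S_i)=\sigma(a\star S_i)$ for every filter $a$ vanishing outside $\Lambda$, and $(a\star S_i)(0)$ is Gaussian by Step 1. Every finite linear combination of values of $1_\Lambda\star S_i$ is an $L^2$ limit of such variables, so this process is Gaussian. The same argument applies to $S_j$. ∎

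If $\mathbf A$ and $\mathbf B$ are rational, $G_{ki}G_{kj}$ has only finitely many zeros, and the proof shows that $S_i$ and $S_j$ are themselves Gaussian. Within this class of filters it is therefore enough that at most one source be Gaussian.

**Other examples**

- 4: Fix $\tau>0$ and let $Z$ be standard Gaussian and independent of $U$. The smoothed entropy power
  $$Q_\tau^2(U)=N\big(U+\tau\sigma(U)Z\big)/(1+\tau^2),$$
  set to 0 on constants, is regular. Indeed, the smoothed version of $U+V$ is distributed as the sum of independent smoothed versions of $U$ and $V$. So (1) and its strictness follow from the entropy power inequality and its equality case [13]. Next, $\tau^2\sigma^2/(1+\tau^2)\le Q_\tau^2\le\sigma^2$, which gives positivity and continuity at constants. Along a sequence with a non-constant limit, the smoothed densities converge pointwise, are uniformly bounded and have bounded second moments. Their entropies therefore converge. The unsmoothed entropy power is not continuous, and for it we claim only Proposition 2.1.

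- 5: Condition (U) holds for $S=b\star e$ if $M(|b|)>0$ and $e$ is a non-zero stationary martingale difference sequence of finite variance. This includes ARMA–GARCH and stochastic volatility models of finite variance. To see it, truncate $e$ and recenter conditionally on the past. This splits $e$ into a bounded martingale difference sequence and one of arbitrarily small variance. For coefficients of unit $\ell^2$ norm, the sums formed from the first have uniformly sub-Gaussian tails by Azuma's inequality, and those formed from the second are uniformly small in $L^2$. If $e$ is i.i.d. and non-Gaussian, Cramér's decomposition theorem shows that $S$ is Gaussian on no band.

## 3. CONTRASTS BASED ON THE MUTUAL INFORMATION RATE

In this section the sources have finite variance and finite entropy rate. Writing $X(1{:}m)$ for $m$ consecutive values, this rate is

$$h[X]=\lim_m\frac{h(X(1{:}m))}m=\inf_m\frac{h(X(1{:}m))}m .$$

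The mutual information rate of the outputs is $I(\mathbf B)=\sum_kh[Y_k]-h[\mathbf Y]$. It is non-negative and vanishes at separating filters.

We say that a stationary process has *zero entropy* if the shift has Kolmogorov–Sinai entropy zero under its law. A sinusoid with random phase is an example. This notion should not be confused with $h[X]=0$.

**Proposition 3.1** *Let the sources have finite variance and finite entropy rate. Then $I$ fails to be discriminating if and only if there are indices $i\ne j$, a band $\Lambda$ and an invertible scalar filter $d$ such that, in distribution,*

$$S_i=W+R,\qquad d\star S_j=W'+R',\tag{7}$$

*where $W,W',R,R'$ are independent stationary processes, $W$ and $W'$ are centered Gaussian with the same law, and $1_\Lambda\star R$ and $1_\Lambda\star R'$ have zero entropy.*

### 3.1. Entropy rates and conditional independence

For an invertible filter and a stationary process of finite variance, we have Pham's formula [1, 4]

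$$h[\mathbf G\star\mathbf X]=h[\mathbf X]+\int\log|\det\mathbf G| .\tag{8}$$

We verify it under the present assumptions. It suffices to prove "$\ge$" and apply this also to $\mathbf G^{-1}$. If $\mathbf G$ has finite length, circular convolution on $m$ samples has determinant $\prod_r\det\mathbf G(2\pi r/m)$. Its output agrees with $(\mathbf G\star\mathbf X)(1{:}m)$ except in a bounded number of coordinates of bounded variance. Subadditivity of entropy then gives the inequality as $m\to\infty$. The general case follows by truncating $\mathbf G$, because differential entropy is upper semicontinuous under $L^2$ convergence, and hence so is the infimum $h[\cdot]$. In particular, all the rates in $I(\mathbf B)$ are finite.

We realize our processes on a standard probability space with an invertible measure preserving shift $T$. For a partition $\xi$ of finite Shannon entropy $H(\xi)$, put

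$$\xi_m=\bigvee_{0\le t<m}T^{-t}\xi,\qquad H(T,\xi)=\lim_mH(\xi_m)/m .$$

The *Pinsker $\sigma$-field* $\Pi$ is the largest invariant $\sigma$-field on which $T$ has zero entropy. A process has zero entropy exactly when it is $\Pi$-measurable. We use three classical facts, none of which requires ergodicity [14, 15]:

- (P1) $T$ and $T^q$ have the same Pinsker $\sigma$-field for $q\ge1$.
- (P2) $H(T,\xi)=\lim_mH(\xi_m\mid\Pi)/m\le H(\xi\mid\Pi)$.
- (P3) The tail field $\bigcap_q\bigvee_{t\ge q}T^{-t}\xi$ is contained in $\Pi$.

Since $H(T^q,\xi)=H(\xi\mid\bigvee_{t\ge1}T^{-qt}\xi)$, (P1) and (P2) give

$$H\Big(\xi\Bigm|\bigvee_{t\ge q}T^{-t}\xi\Big)\le H(T^q,\xi)\le H(\xi\mid\Pi).$$

By (P3) and martingale convergence,

$$\lim_{q\to\infty}H(T^q,\xi)=H(\xi\mid\Pi).\tag{9}$$

Applying (9) also within an invariant sub-$\sigma$-field $\mathcal F$ gives $H(\xi\mid\Pi)=H(\xi\mid\Pi\cap\mathcal F)$ for all finite $\xi\subset\mathcal F$. The corresponding conditional probabilities must then coincide. Hence:

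- (P4) If $U$ is an integrable function of one process, then $\mathrm E(U\mid\Pi)$ is a function of the same process.

The next lemma adapts to differential entropy the link between additive entropy and independence found by Berg [16].

**Lemma 3.1** *Let $\mathbf Y$ be stationary, with finite variance and finite entropy rate. Then $\sum_kh[Y_k]=h[\mathbf Y]$ if and only if the processes $Y_k$ are conditionally independent given $\Pi$. Moreover, a scalar stationary process of finite variance satisfies*

$$e^{2h[X]}\le2\pi e\,\sigma^2\big(X-\mathrm E(X\mid\Pi)\big).\tag{10}$$

*Proof.* Suppose that the rates add. Let $\xi^k$ be a finite partition determined by finitely many values of $Y_k$. For fixed $q$, the partitions $\bigvee_{0\le t<m}T^{-qt}\xi^k$ are determined by blocks of length $qm+O(1)$. By the data processing inequality, their mutual information is $o(m)$. Thus $\sum_kH(T^q,\xi^k)=H(T^q,\bigvee_k\xi^k)$. By (9), $\sum_kH(\xi^k\mid\Pi)=H(\bigvee_k\xi^k\mid\Pi)$. As the partitions are arbitrary, conditional independence follows.

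For the converse, let $X$ be an $n$-dimensional process of finite variance. Let $\xi^\delta$ record which cell of a cubic grid of side $\delta$ contains $X(0)$. Let $X^\delta(t)$ be drawn uniformly in the cell of $X(t)$, using fresh independent randomness. Then

$$h(X(1{:}m))\le H(\xi^\delta_m)+mn\log\delta=h(X^\delta(1{:}m)).$$

Together with upper semicontinuity, this gives

$$h[X]\le H(T,\xi^\delta)+n\log\delta\longrightarrow h[X]\qquad(\delta\to0).$$

Under conditional independence, (P2) shows that the quantized rate of $\mathbf Y$ is the sum of those of the $Y_k$. Letting $\delta\to0$ proves the converse.

Finally, for $n=1$, (P2) gives $h[X]\le H(\xi^\delta\mid\Pi)+\log\delta=h(X^\delta(0)\mid\Pi)$. Bounding the last term by the Gaussian entropy of variance $\mathrm E[X^\delta(0)-\mathrm E(X(0)\mid\Pi)]^2$ and letting $\delta\to0$ proves (10). ∎

### 3.2. Proof of Proposition 3.1

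*Sufficiency.* Absorbing $d^{-1}$ into $\mathbf A$, we may assume $d=1$. Write $\mathbf S=\mathbf W+\mathbf R$, where $\mathbf W$ has entries $W,W'$ in positions $i,j$ and zeros elsewhere, and is independent of $\mathbf R$. Let $\theta$ be a smooth even function with values in $[0,\pi/4]$, vanishing outside $\Lambda$ but not identically. Let $\mathbf G(\lambda)$ be the rotation through $\theta(\lambda)$ in the $(i,j)$ plane. Then $\mathbf G\star\mathbf W$ has the law of $\mathbf W$, and

$$\mathbf G\star\mathbf S=(\mathbf G\star\mathbf W+\mathbf R)+(\mathbf G-\mathrm{Id})\star\mathbf R .\tag{11}$$

The first term has the law of $\mathbf S$, so by Lemma 3.1 its components are conditionally independent given $\Pi$. The second is a function of $1_\Lambda\star R$ and $1_\Lambda\star R'$, so it is $\Pi$-measurable. The components of the sum are thus conditionally independent. Lemma 3.1 gives $I=0$ at the non-separating filter $\mathbf{GA}^{-1}$.

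*Necessity.* Let $I(\mathbf B)=0$ and let row $k$ mix $S_i$ and $S_j$ on a band $\Lambda$, which we are free to shrink. Put

$$\mathbf F=\mathbf G^{-1},\qquad\mathbf S^\circ=\mathbf S-\mathrm E(\mathbf S\mid\Pi),\qquad\mathbf Y^\circ=\mathbf G\star\mathbf S^\circ=\mathbf Y-\mathrm E(\mathbf Y\mid\Pi).$$

By Lemma 3.1, each of the stationary processes $\mathbf S^\circ$ and $\mathbf Y^\circ$ has conditionally independent and conditionally centered components.

*Step 1: choice of $\Lambda$ and $d$.* Let $\mu_l$ and $\nu_m$ be the spectral measures of $S^\circ_l$ and $Y^\circ_m$. Components are uncorrelated, so $\mathbf G\,\mathrm{diag}(\mu_l)\,\mathbf G^*=\mathrm{diag}(\nu_m)$. Equivalently,

$$G_{ml}\,\mu_l=\overline{F_{lm}}\,\nu_m .\tag{12}$$

By (8) and (10), every invertible scalar filter $a$ satisfies

$$M(|a|^2)\,e^{2h[S_l]}\le2\pi e\int|a|^2d\mu_l .$$

Hence $\mu_l$ gives positive mass to every band. Otherwise we could take $a=1+t\beta$, with $\beta\ge0$ a smooth even bump supported in a null band, and let $t\to\infty$.

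By (12), $F_{lm}$ therefore cannot vanish throughout a band on which $G_{ml}\ne0$. After shrinking $\Lambda$, none of $G_{ki},G_{kj},F_{ik},F_{jk}$ has a zero in its closure $\bar\Lambda$. The sums $\sum_mF_{jm}G_{mi}$ and $\sum_mF_{im}G_{mj}$ vanish, while their terms $m=k$ do not. Shrinking once more, we may assume that *each of the columns $i$ and $j$ of $\mathbf G$ has two entries without zeros in $\bar\Lambda$.*

Let $\beta$ be smooth and even, with values in $[0,1]$, equal to 1 on $\Lambda$ and supported where $G_{ki}G_{kj}F_{ik}F_{jk}\ne0$. By the Wiener–Lévy theorem,

$$d=\left(\frac{1-\beta+\beta|F_{ik}G_{kj}|^2}{1-\beta+\beta|F_{jk}G_{ki}|^2}\right)^{1/4}$$

is an invertible filter. By (12),

$$\mu_i=|d|^2\mu_j\quad\text{on }\Lambda.\tag{13}$$

*Step 2: the conditional characteristic function.* Let $\mathcal A$ be the real algebra generated by $e^{\pm\mathrm i\lambda}$, the entries of $\mathbf G$ and $\mathbf F$, and the functions $1_\Lambda/G_{ml}$ for the entries without zeros in $\bar\Lambda$. As a vector space it has a countable basis. For a row vector $x\in\mathcal A^K$ put

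$$\langle x\rangle=\sum_l(x_l\star S_l^\circ)(0),\qquad\gamma(x,y)=\mathrm E\,\langle x\rangle\langle y\rangle,$$

choosing versions which are linear in $x$. With $\mathbf e_l$ the $l$-th unit row and $G_{m\cdot}$ the $m$-th row of $\mathbf G$, define

$$P_lx=x_l\mathbf e_l,\qquad\pi_mx=(x\mathbf F)_mG_{m\cdot}\,.$$

Each of $(P_l)$ and $(\pi_m)$ is a family of complementary projections. The variable $\langle P_lx\rangle$ is a function of $S_l^\circ$, and $\langle\pi_mx\rangle$ is a function of $Y_m^\circ$.

Let $\mathrm E^\omega$ denote expectation under a regular conditional law given $\Pi$, and put

$$\Psi(z)=e^{\gamma(z,z)/2}\,\mathrm E^\omega e^{\mathrm i\langle z\rangle}.$$

Because the basis is countable, the following holds outside a single null set of $\omega$. All the $\langle x\rangle$ are centered and square integrable under $\mathrm E^\omega$, and for all $z$,

$$\Psi(z)=\prod_l\Psi(P_lz)=\prod_m\Psi(\pi_mz).$$

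The function $\Psi$ is twice continuously differentiable on finite-dimensional subspaces. At a point $z$ of $\mathcal O=\{\Psi\ne0\}$, let $D_z$ and $D_z^2$ be the first and second derivatives of a local branch of $\log\Psi$. Then $D_0=0$, and

$$D_z(x)=\sum_lD_{P_lz}(P_lx)=\sum_mD_{\pi_mz}(\pi_mx),\tag{14}$$

$$D^2_z(x,y)=\sum_lD^2_{P_lz}(P_lx,P_ly)=\sum_mD^2_{\pi_mz}(\pi_mx,\pi_my).\tag{15}$$

*Step 3: second derivatives.* In (15) take $x=aG_{m\cdot}$ and $y=bG_{n\cdot}$, with $a,b\in\mathcal A$ and $m\ne n$. The last sum vanishes, so

$$\sum_lD^2_{P_lz}(aG_{ml}\mathbf e_l,\,bG_{nl}\mathbf e_l)=0 .$$

At $z=0$, the $l$-th term is a covariance minus the corresponding conditional covariance. As a random variable it has mean zero, and by (P4) it is a function of $S_l$. Conditioning the sum on $S_l$ shows that this term vanishes almost surely. We discard the exceptional null sets for $a,b$ in a basis. If now $z=P_lz$, all terms other than the $l$-th vanish, so the $l$-th does too. With (15), we obtain

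$$D_z^2(aG_{ml}\mathbf e_l,\,bG_{nl}\mathbf e_l)=0\qquad(z\in\mathcal O,\ m\ne n).\tag{16}$$

Let $J_l$ be the ideal of $\mathcal A$ generated by the products $G_{ml}G_{m'l}$ with $m\ne m'$, and let $\mathcal U=\bigoplus_lJ_l\mathbf e_l$. For any fixed $n$, each element of $J_l$ is a sum of terms $aG_{ml}$ with $m\ne n$. Also, each $b\in\mathcal A$ equals $\sum_nbF_{ln}G_{nl}$. So (15) and (16) give

$$D_z^2(u,y)=0\qquad(z\in\mathcal O,\ u\in\mathcal U,\ y\in\mathcal A^K).$$

It follows that $\Psi(z+tu)=\Psi(z)e^{tD_z(u)}$ as long as $z+tu$ stays in $\mathcal O$. The right side has no zero, so by continuity the line never leaves $\mathcal O$. Therefore

$$\mathcal O+\mathcal U=\mathcal O,\qquad D_{z+u}=D_z .\tag{17}$$

*Step 4: first derivatives.* We show that $D_z$ vanishes on $\mathcal U$. This needs a separate argument because $\mathcal O$ may be disconnected. By (14), it suffices to treat $z=z_l\mathbf e_l\in\mathcal O$ and directions in $J_l\mathbf e_l$. Put $\zeta_m=\pi_mz$. From (14) and $D_0=0$,

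$$D_{\zeta_m}=D_{\zeta_m}\circ\pi_m,\qquad D_z=\sum_mD_{\zeta_m}.$$

For $s\ne l$, the $s$-th entry of $\zeta_m$ is $z_l\varphi$, where

$$\varphi=F_{lm}G_{ms}=-\sum_{n\ne m}F_{ln}G_{ns}.$$

The first expression shows that $\varphi G_{ns}\in J_s$ for $n\ne m$, and the second that $\varphi G_{ms}\in J_s$. Hence $\varphi=\sum_nF_{sn}G_{ns}\varphi\in J_s$. Thus $\zeta_m-P_l\zeta_m\in\mathcal U$. By (17), $D_{\zeta_m}=D_{P_l\zeta_m}$, and so by (14), $D_{\zeta_m}=D_{\zeta_m}\circ P_l$. For $n\ne m$ we conclude that

$$D_{\zeta_m}(aG_{nl}\mathbf e_l)=D_{\zeta_m}(aG_{n\cdot})=D_{\zeta_m}\big(\pi_m(aG_{n\cdot})\big)=0 .$$

Every element of $J_l\mathbf e_l$ is a sum of such vectors, which proves the claim. Consequently

$$\Psi(z+u)=\Psi(z)\qquad(z\in\mathcal A^K,\ u\in\mathcal U),\tag{18}$$

both sides being zero when $z\notin\mathcal O$.

*Step 5: the decomposition.* Let $l$ be $i$ or $j$. By Step 1, $1_\Lambda\in J_l$. Apply (18) to $u=a1_\Lambda\mathbf e_l$ and $z=b(1-1_\Lambda)\mathbf e_l$, where $a,b$ are filters of finite length. Since $\gamma(u,z)=0$,

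$$\mathrm E^\omega e^{\mathrm i\langle z+u\rangle}=e^{-\gamma(u,u)/2}\,\mathrm E^\omega e^{\mathrm i\langle z\rangle}.$$

The form $\gamma$ does not depend on $\omega$. So $W_l=1_\Lambda\star S_l^\circ$ is Gaussian and independent of the pair $(\Pi,\ S_l^\circ-W_l)$. It is therefore independent of $R_l=S_l-W_l$. The process $1_\Lambda\star R_l=1_\Lambda\star\mathrm E(S_l\mid\Pi)$ is $\Pi$-measurable, so it has zero entropy. By (P4), $W_l$ and $R_l$ are functions of $S_l$. By (13), $W_i$ and $d\star W_j$ have the same law. Thus (7) holds with

$$W=W_i,\qquad R=R_i,\qquad W'=d\star W_j,\qquad R'=d\star R_j .\qquad∎$$

Steps 2 to 4 form an argument of Darmois–Skitovich type. The use of the Hessian of the logarithm of a characteristic function follows Theis [17], who treated instantaneous mixtures.

### 3.3. Combination of the two contrasts

Call the mixture *non-identifiable* if $\mathbf G\star\mathbf S$ has the law of $\mathbf S$ for some invertible $\mathbf G$ which is not a permutation times a diagonal filter. The mixing filters $\mathbf A$ and $\mathbf{AG}$ then give the same law of observations but different separating filters. A criterion computed from this law which is a contrast for both cannot be discriminating.

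**Proposition 3.2** *Let $Q$ be regular, and let the sources satisfy (U) and have finite entropy rate. Then $C_Q+I$ is a contrast, and it is discriminating if and only if the mixture is identifiable.*

*Proof.* Separating filters minimize both terms. So the sum is a contrast, and each of its minimizers minimizes both terms. We have just seen that identifiability is necessary.

Suppose that some minimizer is not separating. Section 3.2 gives the decomposition (7) for a band $\Lambda$ on which a row mixes $S_i$ and $S_j$. By Proposition 2.2, $1_\Lambda\star S_l=W_l+1_\Lambda\star R_l$ is Gaussian for $l=i,j$. Dividing characteristic functions shows that $1_\Lambda\star R_l$ is Gaussian. Its spectral measure is dominated by that of $S_l$, so it has a density.

A Gaussian process with a spectral density is, in law, a moving average of an i.i.d. sequence, and an i.i.d. sequence has a trivial Pinsker $\sigma$-field [14]. Being centered and of zero entropy, $1_\Lambda\star R_l$ must vanish. The last term of (11) is then zero. The rotation in (11), conjugated by the diagonal filter which applies $d$ to the $j$-th source, therefore preserves the law of $\mathbf S$. The mixture is non-identifiable. ∎

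**Examples**

- 6: Suppose that each source is a stationary function of an i.i.d. sequence, with finite variance and finite entropy rate. By (P4), $\mathrm E(S_l\mid\Pi)$ is a function of that sequence and has zero entropy, so it vanishes. Hence $1_\Lambda\star R_l=0$ in Step 5. For such sources, $I$ alone is discriminating whenever the mixture is identifiable.

- 7: Let the sources be independent copies of a chirp in noise,
  $$S(t)=Z(t)+\cos(\theta_0+\theta_1t+\theta_2t^2),$$
  where $Z$ is Gaussian white noise and the $\theta_r$ are uniform angles, all independent. The shift acts on the angles as a unipotent automorphism of the torus, so the chirp has zero entropy. Also $h[S]\ge h[Z]>-\infty$. By Proposition 3.1, $I$ is not discriminating.

  On the other hand, $S$ is white. The numbers $s+t$ and $s^2+t^2$ determine the pair $\{s,t\}$, so
  $$\mathrm E\Big|\sum_ta(t)e^{\mathrm i(\theta_1t+\theta_2t^2)}\Big|^4\le2\Big(\sum_ta(t)^2\Big)^2,$$
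  and (U) holds. For any non-zero filter $a$, the variable $(a\star S)(0)$ is a Gaussian variable plus an independent, bounded, non-constant one, so it is not Gaussian. By Proposition 2.2, $C_{Q_\tau}$ is discriminating. Here a contrast built from one-dimensional distributions separates sources which the full mutual information rate does not.
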